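# From Decidable to Undecidable: the Complexity of Robust Satisfiability in Pearl's Causal Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's Causal Hierarchy (PCH) separates statements about observations, interventions, and counterfactuals. For the full languages of the hierarchy, which have addition, multiplication, and marginalization, satisfiability is known to be equally hard at all three layers. It is $\mathsf{succ\text{-}\exists\mathbb R}$-complete over a fixed domain and undecidable when the domain size is unspecified.

We show that this collapse disappears once a model has to tolerate noise. Call a model *robust* if the formula stays true when a given fraction of the population is replaced arbitrarily. Distinguishing formulas with a robust model from unsatisfiable ones is $\mathsf{NP^{PP}}$-complete at the probabilistic layer, even if the domain size is unspecified. At the interventional and counterfactual layers, it is $\mathsf{NEXP}$-complete for binary variables and undecidable for unspecified finite domains. Thus robust causal reasoning is harder than robust probabilistic reasoning in the full languages, without any complexity assumption. The main tool is a small model theorem for polynomial inequalities whose bounds depend neither on the dimension nor on the coefficients.

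## 1 Introduction

Pearl's Causal Hierarchy (Pearl, 2009; Bareinboim et al., 2022) sorts statements about a Structural Causal Model (SCM) into three layers. The *probabilistic* layer has terms such as $\mathbb P(x,y)$. The *interventional* layer adds terms such as $\mathbb P([x]y)$, the probability of outcome $y$ when treatment $x$ is imposed. The *counterfactual* layer permits several interventions in one event, as in $\mathbb P([x]y\wedge[x']y')$. The full language of a layer combines these terms by addition, multiplication, and the summation operator $\Sigma$, and forms Boolean combinations of inequalities between them.

Each layer is more expressive than the one below it. Mossé, Ibeling, and Icard (2024) asked whether causal reasoning is also computationally harder than probabilistic reasoning. For the full languages, the answer so far has been no. That answer concerns exact satisfiability, which accepts a model even if the slightest change to its probabilities falsifies the formula.

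We study models that survive such changes. An SCM is a *$\delta$-robust* model of a formula if the formula remains true after a $\delta$-fraction of the population is replaced by arbitrary other individuals. This is the contamination model of Huber (1964). For example, an SCM whose average treatment effect exceeds $\delta/(1-\delta)$ is a $\delta$-robust model of
$$\mathbb P([X{=}1]Y{=}1)>\mathbb P([X{=}0]Y{=}1).$$

Robustness is necessary for a formula to be confirmed by data. Suppose a test observes or experiments on $N$ sampled individuals. Suppose it accepts $\mathfrak M$ with probability at least $2/3$, and accepts every model violating $\varphi$ with probability at most $1/3$. Contamination at rate $1/(4N)$ changes the acceptance probability by at most $1/4$, so $\mathfrak M$ is a $1/(4N)$-robust model of $\varphi$.

**Related Work.** Without the summation operator, satisfiability at every layer is $\mathsf{NP}$-complete for linear terms and $\exists\mathbb R$-complete for polynomial terms (Fagin et al., 1990; Mossé et al., 2024). These results rest on small model properties, which fail for the full languages. Van der Zander et al. (2023) proved that the full languages of the first two layers are complete for $\mathsf{succ\text{-}\exists\mathbb R}$, a succinct version of $\exists\mathbb R$.

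Our starting point is the work of Dörfler, van der Zander, Bläser, and Liśkiewicz (2025). For *linear* terms with summation, they showed that the three layers are complete for $\mathsf{NP^{PP}}$, $\mathsf{PSPACE}$, and $\mathsf{NEXP}$. For the full languages, they and independently Ibeling et al. (2024) showed that the third layer is again $\mathsf{succ\text{-}\exists\mathbb R}$-complete. Ibeling et al. also observed that over unspecified domains, the theorem of Li (2023) on conditional independence makes probabilistic reasoning undecidable. Bläser et al. (2025) studied small models as an imposed constraint. Ibeling and Icard (2021) related the empirical verifiability of causal hypotheses to topological openness.

**Our Contribution.** We determine the complexity of robust satisfiability for the full languages at all layers. Table 1 lists the results. The classes involved satisfy
$$\mathsf{NP^{PP}}\subseteq\mathsf{PSPACE}\subseteq\mathsf{NEXP}\subseteq\mathsf{succ\text{-}\exists\mathbb R}.$$

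| Domain | Problem | $\mathcal L_1$ (prob.) | $\mathcal L_2$ (interv.) | $\mathcal L_3$ (count.) |
|---|---|---|---|---|
| binary | exact (known) | $\mathsf{succ\text{-}\exists\mathbb R}$ | $\mathsf{succ\text{-}\exists\mathbb R}$ | $\mathsf{succ\text{-}\exists\mathbb R}$ |
| binary | **robust** | $\mathsf{NP^{PP}}$ | $\mathsf{NEXP}$ | $\mathsf{NEXP}$ |
| unspecified finite | exact (known) | undecidable | undecidable | undecidable |
| unspecified finite | **robust** | $\mathsf{NP^{PP}}$ | undecidable | undecidable |

*Table 1: Completeness and undecidability results for polynomial terms with marginalization. The robust rows are Theorems 8, 12, and 13.*

- Every formula with a robust model, at any layer, has a model with polynomially many exogenous values and probabilities of polynomial bit length.
- At the probabilistic layer, this lowers the complexity to $\mathsf{NP^{PP}}$, already for inverse polynomial noise.
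- At the two higher layers, the lower bounds hold even when a third of the population may be replaced.

In particular, over unspecified domains no computable translation from causal to probabilistic formulas preserves robust satisfiability, however much computable loss in $\delta$ it is allowed.

The small model theorem is the main technical result. Sampling gives sparse points at which a polynomial is preserved up to an inverse polynomial additive error (cf. de Klerk et al., 2006). This is insufficient here, because robustly true inequalities can have exponentially small slack. We adapt two ideas from other areas. One is the matching of moments with Chebyshev polynomials, from lower bounds for support size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019). The other is rational approximation of the sign function (Newman, 1964), as used in the closure properties of $\mathsf{PP}$ (Beigel et al., 1995; Fortnow and Reingold, 1996). Our undecidability proof reduces from the problem that Bowen, Chapman, Lubotzky, and Vidick introduced to refute the Aldous–Lyons conjecture.

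**Structure of the Paper.** Section 2 defines the languages and problems. Section 3 proves the small model theorem, and Section 4 treats the three layers in turn. Two proofs are deferred to Appendix A.

## 2 Preliminaries

### 2.1 The Languages of the Hierarchy

We follow the setting of Dörfler et al. (2025). The variables $X_1,\dots,X_n$ share a domain $\mathit{Val}=\{0,\dots,c-1\}$ with $c\ge2$. An SCM consists of a causal order of the variables, a probability distribution on finitely many exogenous values, and a function for each variable. The function computes the variable from its predecessors and the exogenous value. We call the exogenous values *units*.

An atomic event is $X=x$, where $x$ is a constant in binary or a dummy variable. Layer 1 events are Boolean combinations of atomic events. Layer 2 events have the form $[\alpha]\psi$, where $\psi$ is a Layer 1 event and $\alpha$ is a possibly empty conjunction of atomic events. A unit satisfies $[\alpha]\psi$ if $\psi$ holds after the functions of the variables in $\alpha$ are replaced by the specified constants. Layer 3 events are Boolean combinations of Layer 2 events.

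The terms of Layer $i$ are
$$\mathbf t::=\mathbb P(\psi)\mid \mathbf t+\mathbf t\mid-\mathbf t\mid\mathbf t\cdot\mathbf t\mid\textstyle\sum_x\mathbf t,$$
where $\psi$ is a Layer $i$ event and $x$ ranges over $\mathit{Val}$. The *primitive* $\mathbb P(\psi)$ denotes the total probability of the units satisfying $\psi$. The language $\mathcal L_i$ consists of Boolean combinations of inequalities $\mathbf t\le\mathbf t'$ without free dummy variables. We use $1=\mathbb P(\top)$, $c=\sum_x\mathbb P(\top)$, and rational coefficients as abbreviations.

For a formula $\varphi$, put $s=|\varphi|+2$. After renaming dummies apart, distributivity turns each difference $\mathbf t'-\mathbf t$ into a sum of at most $2^s$ expressions
$$\pm\sum_{x_1,\dots,x_r}\ \prod_{j=1}^{e}\mathbb P(\psi_j),\qquad r,e\le s.\tag{1}$$
They can be indexed by the choices made at the addition signs, and each is computable from its index in polynomial time.

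### 2.2 Robust Satisfiability

Let $\mathfrak M$ and $\mathfrak N$ have the same variables, domain, and causal order. The mixture $(1-\delta)\mathfrak M+\delta\mathfrak N$ is the disjoint union of their units, with probabilities scaled by $1-\delta$ and $\delta$. We call $\mathfrak M$ a *$\delta$-robust model* of $\varphi$ if every such mixture satisfies $\varphi$.

The input to robust satisfiability is a formula $\varphi\in\mathcal L_i$ and a rate $\delta\le1/2$, where $1/\delta$ is an integer given in unary.

- It is a **yes**-instance if $\varphi$ has a $\delta$-robust model.
- It is a **no**-instance if $\varphi$ has no model.

We write $\mathrm{RSat}_i$ for this promise problem when $c=2$. We write $\mathrm{RSat}^{\mathit{fin}}_i$ when the model may choose any finite $c\ge2$ exceeding the constants in $\varphi$. The first problem reduces to the second by adding the conjunct $\sum_x\mathbb P(\top)=2$.

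A promise problem belongs to a class if some language in the class contains all yes-instances and excludes all no-instances. It is *undecidable* if no decidable language does so. Hardness refers to polynomial-time many-one reductions that respect the promise. We use the standard fact that a $\mathsf{PP}$ oracle determines the sign of a sum of exponentially many polynomial-time computable integers.

The third row of Table 1 follows from Li (2023), since a conditional independence statement is expressed in $\mathcal L_1$ by
$$\sum_{\mathbf x,\mathbf y,\mathbf z}\big(\mathbb P(\mathbf x,\mathbf y,\mathbf z)\mathbb P(\mathbf z)-\mathbb P(\mathbf x,\mathbf z)\mathbb P(\mathbf y,\mathbf z)\big)^2\le0.$$

## 3 A Small Model Property for Polynomial Languages with Marginalization

Let $\Omega$ be a finite set, let $\Delta\subseteq\mathbb R^\Omega$ be the simplex of distributions on it, and let $e_\omega$ be the point mass at $\omega$. For $P\in\Delta$ and $0<\delta\le1/2$, put
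$$N_\delta(P)=\{(1-\delta)P+\delta R:R\in\Delta\}=\{Q\in\Delta:Q\ge(1-\delta)P\}.$$

We will construct a random distribution with small support and a random member of $N_\delta(P)$ that have exactly the same low-order moments. The first lemma provides their weights.

**Lemma 1.** *Let $D\ge2$ and $m=D+\lceil2D^6/\delta^2\rceil$. There are positive reals $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_D$ with*
$$\sum_j\alpha_j=1,\qquad\sum_j\beta_j\le\delta,\qquad\sum_j\alpha_j^r=\sum_j\beta_j^r\quad(2\le r\le D).$$

*Proof.* Put $M=\lceil2D^6/\delta^2\rceil$, $\tau=D/(2\delta M)$, and $y=2D^2\tau$. Then $y\le1/2$ and $My^2=D^6/(\delta^2M)\le1/2$.

Let $B$ be the monic Chebyshev polynomial of degree $D$ for $[0,1]$, and let $\|\cdot\|$ be the supremum norm on that interval. The roots $b_1,\dots,b_D$ of $B$ lie in $(0,1)$ and sum to $D/2$. Moreover, $B$ takes the values $\pm\|B\|$ alternately at $D+1$ points of $[0,1]$.

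Define coefficients $\lambda_r\ge0$ by
$$E(u)=\exp\Big(M\sum_{r\ge2}\frac{\tau^ru^r}{r}\Big)=1+\sum_{r\ge2}\lambda_ru^r.$$
Let $A(x)$ be the polynomial part of the Laurent series $B(x)E(1/x)$. It is monic of degree $D$.

By Taylor's theorem, the polynomial part of $B(x)x^{-r}$ has norm at most $\|B^{(r)}\|/r!$. Markov's inequality states that $\|p'\|\le2D^2\|p\|$ whenever $\deg p\le D$, so this norm is at most $(2D^2)^r\|B\|$. Since $\sum_{r\ge2}y^r/r\le y^2$, we get
$$\|A-B\|\le\|B\|\,\big(E(2D^2)-1\big)\le\|B\|\,\big(\exp(My^2)-1\big)<\|B\|.$$
Hence $A$ alternates in sign at the same $D+1$ points. It therefore has $D$ roots $a_1,\dots,a_D$ in $(0,1)$.

By the definition of $A$,
$$\prod_j(1-a_ju)\equiv E(u)\prod_j(1-b_ju)\pmod{u^{D+1}}.$$
Taking logarithms gives $\sum_j a_j=\sum_j b_j=D/2$ and
$$\sum_ja_j^r+M\tau^r=\sum_jb_j^r\qquad(2\le r\le D).$$

Let $Z=D/2+M\tau=(D/2)(1+1/\delta)$. For the $\alpha_j$, take the numbers $a_j/Z$ together with $M$ copies of $\tau/Z$. Put $\beta_j=b_j/Z$. Then $\sum_j\alpha_j=1$ and $\sum_j\beta_j=\delta/(1+\delta)$, and the required power sums agree. ∎

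**Lemma 2.** *Let $D\ge2$, and let $H$ be a polynomial of degree at most $D$ that is positive on $N_\delta(P)$. Then $H(Q)>0$ for some $Q\in\Delta$ supported on at most $D+\lceil2D^6/\delta^2\rceil$ points.*

*Proof.* Draw $\omega_1,\omega_2,\dots$ independently from $P$, and put $\xi_j=e_{\omega_j}-P$. With the weights of Lemma 1, define
$$Q=P+\sum_j\alpha_j\xi_j=\sum_j\alpha_je_{\omega_j},\qquad Q'=P+\sum_j\beta_j\xi_j.$$
For every outcome, $Q$ has the stated support size and $Q'\in N_\delta(P)$.

Let $\kappa_r(v)$ be the homogeneous part of degree $r$ in the Taylor series of $\log\mathbb E\exp\langle v,\xi_1\rangle$. We have $\kappa_1=0$ because $\mathbb E\xi_1=0$. By independence,
$$\log\mathbb E\exp\langle v,Q\rangle=\langle v,P\rangle+\sum_{r\ge2}\Big(\sum_j\alpha_j^r\Big)\kappa_r(v).$$
The same identity holds for $Q'$ with the $\beta_j$. The two series agree through degree $D$, so all mixed moments of $Q$ and $Q'$ of order at most $D$ agree. Thus $\mathbb EH(Q)=\mathbb EH(Q')>0$, and some outcome has $H(Q)>0$. ∎

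To handle a Boolean combination of inequalities, we will merge it into a single one. This requires staying away from the zeros of the polynomials involved.

Call a polynomial *normalized of degree $d$* if it has the form
$$f(Q)=\sum_{\omega\in\Omega^d}a(\omega)\,Q(\omega_1)\cdots Q(\omega_d),$$
where $a$ is symmetric and $\max|a|=1$. On $\Delta$, such a polynomial satisfies
$$|f(Q)|\le1,\qquad|f(Q)-f(Q')|\le d\,\|Q-Q'\|_1.\tag{2}$$
In the next two statements, $\mathrm{poly}$ denotes a bound $(kd\log_2(2/\delta))^{O(1)}$ with an absolute constant in the exponent.

**Lemma 3.** *Let $f_1,\dots,f_k$ be normalized of degree $d$. There are a number $\eta\in[2^{-\mathrm{poly}},1]$ and $J\le\mathrm{poly}$ maps*
$$T_r(Q)=(1-\rho_r)Q+\rho_rR_r,$$
*where $0\le\rho_r\le\delta/2$ and $R_r\in\Delta$ has at most $kd$ support points, with the following property. For every $Q\in\Delta$, some $r$ satisfies $|f_i(T_rQ)|\ge\eta$ for all $i$.*

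*Proof idea.* Each $f_i$ is not too small at some point with support at most $d$. We pass a curve of low degree through $Q$ and these $k$ points. By interpolation, each $f_i$ can be tiny at only a few grid points on the curve. The full proof is in Appendix A.1.

**Theorem 4.** *Let $f_1,\dots,f_k$ be arbitrary real polynomials of degree at most $d$ on $\mathbb R^\Omega$, where $k,d\ge1$, and let $P\in\Delta$. There are $Q\in\Delta$ and $Q'\in N_\delta(P)$ such that:*

1. *$\operatorname{sign}f_i(Q)=\operatorname{sign}f_i(Q')$ for all $i$;*
2. *$Q$ has at most $\mathrm{poly}/\delta^2$ support points;*
3. *the entries of $Q$ are multiples of $2^{-b}$ for some $b\le\mathrm{poly}$.*

*Proof.* Homogenize the $f_i$ to degree $d$ using $\sum_\omega Q(\omega)=1$. Discard those that become zero. If none remain, any point mass serves as $Q$. Otherwise, scale the rest by positive constants so that they are normalized, and apply Lemma 3. Let $\mathcal S\subseteq\{-1,1\}^k$ be the set of sign vectors without zero entries that $(f_1,\dots,f_k)$ attains on $N_\delta(P)$.

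*A rational step function.* Choose $l,q\le\mathrm{poly}$ with $2^{-l}\le\eta/4$ and $\varepsilon:=9^{-q}\le1/(4J2^k)$. Put
$$\nu(z)=\prod_{j=0}^{l}(z+2^{1-j}).$$
Every $z\in[\eta/4,2]$ lies in an interval $[2^{-j},2^{1-j}]$ with $0\le j\le l$. The corresponding factor of $|\nu(-z)|/\nu(z)$ is at most $1/3$, and all other factors are at most $1$.

Define
$$h(y)=\frac{\nu(z)^{2q}}{\nu(z)^{2q}+\nu(-z)^{2q}},\qquad z=y-\tfrac34\eta.$$
The denominator is positive on $\mathbb R$, and $0\le h\le1$. By the preceding estimate, $h\ge1-\varepsilon$ on $[\eta,1]$ and $h\le\varepsilon$ on $[-1,\eta/2]$.

*A single inequality.* For $Q\in\Delta$, put
$$\Phi(Q)=\sum_{r=1}^{J}\ \sum_{\sigma\in\mathcal S}\ \prod_{i=1}^kh\big(\sigma_if_i(T_rQ)\big).$$
This function has two properties.

(a) If $Q\in N_{\delta/2}(P)$, then $\Phi(Q)>1/2$. Indeed, every $T_rQ$ lies in $N_\delta(P)$, because $(1-\delta/2)^2\ge1-\delta$. For the index $r$ given by Lemma 3, the sign vector at $T_rQ$ therefore belongs to $\mathcal S$. Its summand is at least $(1-\varepsilon)^k>1/2$.

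(b) If $\Phi(Q)>1/2$, then there are $r$ and $\sigma\in\mathcal S$ with $\sigma_if_i(T_rQ)>\eta/2$ for all $i$. Otherwise every summand would have a factor at most $\varepsilon$, which gives $\Phi(Q)\le J2^k\varepsilon\le1/4$.

Multiply $\Phi-1/2$ by the $2kJ$ denominators of the functions $h(\pm f_i(T_rQ))$. The result is a polynomial $H$ with the same sign as $\Phi-1/2$. Its degree is at most $2kJ\cdot2q(l+1)\cdot d\le\mathrm{poly}$.

*The sparse point.* By (a) and Lemma 2, applied with $\delta/2$, there is a $Q_0$ with at most $\mathrm{poly}/\delta^2$ support points and $H(Q_0)>0$. By (b), some $Q_1=T_rQ_0$ has a sign vector in $\mathcal S$ and satisfies $|f_i(Q_1)|>\eta/2$ for all $i$. Its support size $m$ exceeds that of $Q_0$ by at most $kd$.

Round the entries of $Q_1$ down to multiples of $2^{-b}$, and add the lost mass to one support point. This moves $Q_1$ by at most $2m2^{-b}$ in $\ell_1$-distance. For a suitable $b\le\mathrm{poly}$, the distance is at most $\eta/(2d)$, so by (2) no sign changes. ∎

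**Corollary 5.** *Suppose $\varphi\in\mathcal L_3$ has a $\delta$-robust model. Then it has a model over the same domain with at most $p/\delta^2$ units, whose probabilities are multiples of $2^{-p}$. Here $p$ is polynomial in $|\varphi|$ and $\log(1/\delta)$, and does not depend on the domain.*

*Proof.* Fix the domain and the causal order of the robust model. Let $\Omega$ be the finite set of tuples of deterministic functions that compute each variable from its predecessors. An SCM with this order induces a distribution on $\Omega$. Conversely, every distribution on $\Omega$ is induced by an SCM with one unit per support point.

Each primitive is linear in this distribution. By (1), the truth of $\varphi$ depends only on the signs of at most $s$ polynomials of degree at most $s$. If $P$ is induced by the robust model, then $\varphi$ holds throughout $N_\delta(P)$. Theorem 4 now gives the claim. ∎

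**Remark 6.** The factor $1/\delta^2$ is necessary. For sufficiently many variables, the uniform distribution is a $\delta$-robust model of $\sum_{\mathbf x}\mathbb P(\mathbf x)^2\le2\delta^2$, and $O(\log(1/\delta))$ binary variables suffice. By the Cauchy–Schwarz inequality, every model of this formula has at least $1/(2\delta^2)$ units.

## 4 The Complexity of Robust Satisfiability in the PCH

### 4.1 The Probabilistic (Observational) Level

The hardness proof uses the counting device of Dörfler et al. (2025). We add a high power of a probability to suppress the contaminating units.

**Lemma 7.** *$\mathrm{RSat}_1$ is $\mathsf{NP^{PP}}$-hard, even for $\delta=1/3$.*

*Proof.* Let $F(\mathbf x,\mathbf y)$ be a Boolean formula with $n$ variables in each group. Let $\#F(\mathbf x)$ be the number of $\mathbf y$ that satisfy it. Deciding whether some $\mathbf x$ has $\#F(\mathbf x)\ge2^{n-1}$ is the $\mathsf{NP^{PP}}$-complete problem E-MajSat (Littman et al., 1998).

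Obtain an event $F'$ from $F$ by replacing $x_i$ with $X_i=1$ and $y_i$ with $Y_i=y_i$. For any unit, the truth values of the events $Y_i=y_i$ run through all assignments as $\mathbf y$ varies. Hence
$$\sum_{\mathbf y}\mathbb P(\mathbf X{=}\mathbf x\wedge F')=\mathbb P(\mathbf x)\,\#F(\mathbf x).$$
The following inequality can therefore be written in $\mathcal L_1$ with polynomial size:
$$\sum_{\mathbf x}\mathbb P(\mathbf x)^{n+1}\big(2\,\#F(\mathbf x)-2^n+1\big)>0.$$

For a no-instance of E-MajSat, every bracket is negative, so the inequality is unsatisfiable. For a yes-instance, take a single unit whose value of $\mathbf X$ is a witness. In every mixture with $\delta=1/3$, the left side is at least $(2/3)^{n+1}-2^n(1/3)^{n+1}>0$. ∎

**Theorem 8.** *For probabilistic reasoning, both $\mathrm{RSat}_1$ and $\mathrm{RSat}_1^{\mathit{fin}}$ are $\mathsf{NP^{PP}}$-complete.*

*Proof.* By Lemma 7 and Section 2.2, it suffices to place $\mathrm{RSat}_1^{\mathit{fin}}$ in $\mathsf{NP^{PP}}$. Consider a yes-instance. Corollary 5 gives a model with polynomially many units, say $m$, whose probabilities are multiples of $2^{-p}$. At Layer 1, a unit is described by the $n$ values it gives to the variables. It remains to bound the domain size $c$.

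Let $V$ consist of the constants in $\varphi$ and the values taken by the units, so that $v:=|V|\le s+mn$. Put $c_0=2^s+mn$, and suppose $c>c_0$. Permuting the domain while fixing the constants preserves all terms, so we may assume $V\subseteq\{0,\dots,c_0-1\}$. The same weighted units then define a model for every domain size $c'\ge c_0$.

If a dummy variable takes a value outside $V$, every atomic event containing it is false. All $c'-v$ such values thus contribute equally to (1). Consequently, each difference $\mathbf t'-\mathbf t$, multiplied by $2^{ps}$, is an integer polynomial in $c'-v$. Its coefficients have absolute value at most
$$C=2^s(v+1)^s2^{ps}.$$
By Cauchy's root bound, its sign is constant for $c'-v>C+1$. Hence $\varphi$ has a model of this form with domain size at most $\max(c_0,v+C+2)$, a number of polynomial bit length.

The algorithm guesses the domain size in binary, the units, and their probabilities. By (1), each scaled difference is a sum of exponentially many polynomial-time computable integers. The $\mathsf{PP}$ oracle gives its sign, so the algorithm evaluates $\varphi$ exactly. It accepts every yes-instance, and it accepts only satisfiable formulas. ∎

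We next allow conditional primitives $\mathbb P(\psi\mid\chi)$, which a model must define for all values of the dummies. Push all negations in $\varphi$ into the inequalities, and write these as $\mathbf t\ge0$ or $\mathbf t>0$. For $\eta>0$, let $\varphi^\eta$ be the result of replacing each of them by $\mathbf t\ge-\eta$.

**Proposition 9.** *Consider Layer 1 formulas with conditional primitives over the binary domain.*

1. *There is an $\mathsf{NP^{PP}}$ algorithm that, given $\varphi$, $\delta$, and a rational $\eta\in(0,1)$ in binary, behaves as follows. It accepts if $\varphi$ has a $\delta$-robust model in which all conditioning events have probability at least $\delta$. It rejects if $\varphi^\eta$ is unsatisfiable.*
2. *Without a lower bound on the probabilities of the conditioning events, robust satisfiability is $\mathsf{NEXP}$-hard.*

*Proof idea.* In the first case, a truncated geometric series removes the divisions. In the second, conditioning on exponentially rare events imitates the interventions in Lemma 10 below. The full proof is in Appendix A.2.

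### 4.2 The Interventional (Causal) Level

Corollary 5 also holds at this level, but a single unit now carries a table of responses to all interventions. Contamination changes every entry $\mathbb P([x]y)$ by at most $\delta$, however large the table is. We use such tables first as the provers of a proof system, and then as permutations.

**Lemma 10.** *$\mathrm{RSat}_2$ is $\mathsf{NEXP}$-hard, even for $\delta=1/3$.*

*Proof.* Every language in $\mathsf{NEXP}$ has a one-round two-prover proof system with a polynomial-time verifier, perfect completeness, and soundness error at most $1/4$ (Feige and Lovász, 1992, building on Babai et al., 1991). Fix an input. The verifier draws $\rho\in\{0,1\}^r$, sends questions $\mathbf q_1,\mathbf q_2$, and receives answers $\mathbf a_1,\mathbf a_2$.

Introduce variables $\mathbf w$ for the gates of the verifier's circuit, and let $\mathbf z=(\rho,\mathbf q_1,\mathbf q_2,\mathbf a_1,\mathbf a_2,\mathbf w)$. In polynomial time we obtain a Boolean formula $G(\mathbf z)$ with the following property. Given $(\rho,\mathbf a_1,\mathbf a_2)$, it has exactly one satisfying extension if the verifier accepts, and none otherwise. In that extension, $\mathbf q_1,\mathbf q_2$ are the questions asked.

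Take disjoint tuples of variables $\mathbf Z,\mathbf Q_1,\mathbf Q_2,\mathbf A_1,\mathbf A_2$, and consider
$$\sum_{\mathbf z}\mathbb P\big([\mathbf Z{=}\mathbf z]G(\mathbf Z)\big)\cdot\mathbb P\big([\mathbf Q_1{=}\mathbf q_1]\mathbf A_1{=}\mathbf a_1\big)\cdot\mathbb P\big([\mathbf Q_2{=}\mathbf q_2]\mathbf A_2{=}\mathbf a_2\big)\ \ge\ 2^r/3.\tag{3}$$
In every model, the first factor equals the truth value of $G(\mathbf z)$. The other two factors define independent randomized provers. The left side is $2^r$ times their acceptance probability, so (3) is unsatisfiable for inputs outside the language.

For an input in the language, take a single unit in which $\mathbf A_j$ is the honest answer to $\mathbf Q_j$. In every mixture with $\delta=1/3$, each prover answers each question honestly with probability at least $2/3$. The acceptance probability is then at least $4/9$, and (3) holds. ∎

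For unspecified domains we need the following notion. A *subgroup test* $\mathcal T$ consists of a finite alphabet $S$ and a list of challenges $(K_j,D_j)$, $1\le j\le L$. Each $K_j$ is a finite subset of the free group on $S$, and $D_j$ is a predicate on subsets of $K_j$.

A finite action $\sigma$ assigns a permutation of a finite nonempty set to each letter. We write $x\cdot w$ for the image of a point $x$ under the word $w$. The value of the action is
$$\operatorname{val}(\mathcal T,\sigma)=\Pr_{j,x}\big[D_j(\{w\in K_j:x\cdot w=x\})\big],$$
where $j$ and $x$ are uniform and independent. Rational weights on the challenges can be represented by repetition. The *sofic value* $\operatorname{val}(\mathcal T)$ is the supremum over all finite actions.

**Fact 11** (Bowen, Chapman, Lubotzky, and Vidick, 2024; Bowen, Chapman, and Vidick, 2025). *No algorithm, given a subgroup test $\mathcal T$ and a rational $\varepsilon>0$, computes a rational number within $\varepsilon$ of $\operatorname{val}(\mathcal T)$.*

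**Theorem 12.** *For interventional reasoning, $\mathrm{RSat}_2^{\mathit{fin}}$ is undecidable, even for $\delta=1/3$.*

*Proof.* Given $\mathcal T$ and rationals $\theta\in[0,1]$ and $\varepsilon\in(0,1)$, we construct $\varphi\in\mathcal L_2$ with two properties:

- If $\operatorname{val}(\mathcal T)>\theta+\varepsilon$, then $\varphi$ has a $1/3$-robust model.
- If $\varphi$ is satisfiable, then $\operatorname{val}(\mathcal T)\ge\theta-\varepsilon$.

This suffices. Run a decision procedure on the formulas for all multiples $\theta$ of $\varepsilon$ in $[0,1]$. Let $\theta^*$ be the largest accepted value, or $0$ if there is none. Then $\operatorname{val}(\mathcal T)\in[\theta^*-\varepsilon,\theta^*+2\varepsilon]$, contradicting Fact 11.

*The formula.* Let $W$ be a finite prefix-closed set of reduced words that contains all $K_j$ and the empty word $o$. Put $\gamma=\varepsilon/(12|W|)$. For odd $N$, let
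$$g(t)=\sum_{i>N/2}\binom Nit^i(1-t)^{N-i}.$$
This polynomial is increasing on $[0,1]$. Choose $N$ so that $g(2/3)\ge1-\gamma$.

Use a variable $X$ and a variable $Y_a$ for each $a\in S\cup S^{-1}$. Define the terms
$$B_a(x,y)=g\big(\mathbb P([X{=}x]Y_a{=}y)\big).$$
In any model, $B_a(x,y)$ is the probability that $y$ is the majority outcome of $N$ independent experiments with $X=x$. These events are disjoint for different $y$, so
$$B_a(x,y)\ge0,\qquad\sum_yB_a(x,y)\le1.\tag{4}$$

Introduce a dummy $x_w$ for every $w\in W$. Write $D_j$ as a propositional formula $D_j^*$ in which "$w$ belongs to the set" is represented by the atom $X=x_w$. In every model, $\mathbb P([X{=}x_o]D_j^*)$ is then the truth value of $D_j(\{w\in K_j:x_w=x_o\})$.

The formula $\varphi$ is the conjunction of
$$\sum_{x,y}B_a(x,y)\,B_{a^{-1}}(y,x)\ge(1-2\gamma)c\qquad(a\in S)\tag{5}$$
and
$$\frac1L\sum_{j=1}^L\ \sum_{(x_w)_{w\in W}}\mathbb P\big([X{=}x_o]D_j^*\big)\prod_{wa\in W}B_a(x_w,x_{wa})\ \ge\ \theta c.\tag{6}$$
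The product has one factor for each nonempty word of $W$, with $a$ its last letter. This product and the sum over $j$ are written out explicitly.

*From an action to a robust model.* Let $\operatorname{val}(\mathcal T,\sigma)>\theta+\varepsilon$. Taking two disjoint copies if necessary, assume that $\sigma$ acts on $c\ge2$ points. Use a single unit with $X:=0$ and $Y_a:=X\cdot a$.

In every mixture with $\delta=1/3$, we have $B_a(x,x\cdot a)\ge1-\gamma$ for all $a$ and $x$. This gives (5). Keeping only the assignments $x_w=x_o\cdot w$ shows that the left side of (6) is at least
$$(1-\gamma)^{|W|}\operatorname{val}(\mathcal T,\sigma)\,c\ \ge\ \big(\operatorname{val}(\mathcal T,\sigma)-\gamma|W|\big)c\ \ge\ \theta c.$$

*From a model to an action.* Take any model of $\varphi$, and fix $a\in S$. Call $(x,y)$ *matched* if both $u=B_a(x,y)$ and $u'=B_{a^{-1}}(y,x)$ exceed $1/2$. By (4), the matched pairs form a partial bijection. Extend it to a permutation of the domain. Doing this for all $a\in S$ defines an action $\sigma$.

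For fixed $a$, let $U$ be the sum of $u+u'$ over the unmatched pairs. The sum over all pairs is at most $2c$. We always have $uu'\le(u+u')/2$. For an unmatched pair we have $uu'\le(u+u')/3$, since one factor is at most $1/2$ and the other is at most $1$. Thus (5) yields
$$(1-2\gamma)c\le\frac{2c-U}{2}+\frac U3,$$
so $U\le12\gamma c$. It follows that
$$\sum_x\ \sum_{y\ne x\cdot a}B_a(x,y)\le12\gamma c\qquad\text{for all }a\in S\cup S^{-1}.\tag{7}$$

In (6), the assignments with $x_w=x_o\cdot w$ for all $w$ contribute at most $c\operatorname{val}(\mathcal T,\sigma)$. Order $W$ by length, and group the other assignments by the first word $wa$ at which this equality fails.

Within one group, sum out the later dummies in reverse order using (4). The earlier dummies are determined by $x_o$, and their factors are at most $1$. Since $x_o\mapsto x_o\cdot w$ is a bijection, (7) bounds the contribution of the group by $12\gamma c$. Therefore
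$$\theta c\le c\operatorname{val}(\mathcal T,\sigma)+12\gamma|W|c=c\big(\operatorname{val}(\mathcal T,\sigma)+\varepsilon\big),$$
which proves the second property. ∎

### 4.3 The Counterfactual Level

The lower bounds of the interventional level carry over. For binary variables, the small model property gives a matching upper bound.

**Theorem 13.** *Both $\mathrm{RSat}_2$ and $\mathrm{RSat}_3$ are $\mathsf{NEXP}$-complete, and $\mathrm{RSat}_3^{\mathit{fin}}$ is undecidable.*

*Proof.* Since $\mathcal L_2\subseteq\mathcal L_3$, the lower bounds follow from Lemma 10 and Theorem 12. For the upper bound, guess a causal order and a model of the size given by Corollary 5. Each unit is described by at most $n2^n$ bits. Then evaluate $\varphi$ exactly in exponential time, using (1). ∎

**Remark 14.** At the counterfactual level, hardness does not need multiplication. Replace the product in (3) by the probability of the conjunction of its three events. Each unit then acts as a pair of deterministic provers, so soundness is unchanged. In every mixture, the honest unit alone gives acceptance probability at least $2/3$. Hence the gap between $\mathsf{PSPACE}$ and $\mathsf{NEXP}$ that Dörfler et al. (2025) found for linear terms persists under noise.

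## 5 Discussion

For the full languages, exact satisfiability has the same complexity at all three layers, while robust satisfiability separates observation from intervention. Corollary 5 explains the difference. A robust polynomial statement cannot force a population to contain more than polynomially many kinds of units. Under observation, a unit is just a short list of values. Under intervention, one unit can encode an exponentially long proof or an arbitrarily large group action.

The entries of Table 1 stay the same if robustness is defined by total variation distance between distributions of units, which also lets the adversary choose which units to remove. That requirement is stronger, so the upper bounds still apply. The robust models in Lemmas 7 and 10 and Theorem 12 have one unit, and for such models the two notions coincide.

The results have limits. The separation over unspecified domains is unconditional, but for binary variables it needs $\mathsf{NP^{PP}}\ne\mathsf{NEXP}$. The second and third layers are not separated for polynomial terms. The small model satisfies the formula, but it need not itself be robust. Finally, Proposition 9 shows that unrestricted conditioning on rare events restores the hardness of interventions for binary variables. We leave open the best dependence on $k$ and $d$ in Theorem 4, and whether Theorem 12 has a proof that avoids Fact 11.

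## References

- L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.
- E. Bareinboim, J. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference*, 2022.
- R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.
- M. Bläser, J. Dörfler, M. Liśkiewicz, and B. van der Zander. Probabilistic and causal satisfiability: Constraining the model. *ICALP*, 2025.
- L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024.
- L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.
- J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. From probability to counterfactuals: The increasing complexity of satisfiability in Pearl's causal hierarchy. *ICLR*, 2025.
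- R. Fagin, J. Halpern, and N. Megiddo. A logic for reasoning about probabilities. *Information and Computation*, 1990.
- U. Feige and L. Lovász. Two-prover one-round proof systems: Their power and their problems. *STOC*, 1992.
- L. Fortnow and N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 1996.
- P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- D. Ibeling and T. Icard. A topological perspective on causal inference. *NeurIPS*, 2021.
- D. Ibeling, T. Icard, and M. Mossé. On probabilistic and causal reasoning with summation operators. arXiv:2405.03069, 2024.
- E. de Klerk, M. Laurent, and P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theor. Comput. Sci.*, 2006.
- C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory*, 2023.
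- M. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *JAIR*, 1998.
- M. Mossé, D. Ibeling, and T. Icard. Is causal reasoning harder than probabilistic reasoning? *Review of Symbolic Logic*, 2024.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- J. Pearl. *Causality*. Second edition, 2009.
- S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- B. van der Zander, M. Bläser, and M. Liśkiewicz. The hardness of reasoning about probabilities and causality. *IJCAI*, 2023.

## A Technical Details and Proofs

### A.1 Proofs of Section 3

*Proof of Lemma 3.* Fix $i$, and choose $\omega\in\Omega^d$ whose coefficient $a_i(\omega)$ in $f_i$ has absolute value $1$. The polarization identity gives
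$$d!\,a_i(\omega)=\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}f_i\Big(\sum_{j\in I}e_{\omega_j}\Big).$$
Some summand has absolute value at least $d!/2^d$. Dividing its argument by $|I|$ gives a distribution $S_i$ with at most $d$ support points and
$$|f_i(S_i)|\ge d!/(2d)^d\ge6^{-d}.$$

Let $\ell_0,\dots,\ell_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$. For $Q\in\Delta$, define
$$W_Q(t)=\ell_0(t)^2Q+\sum_{j=1}^k\ell_j(t)^2S_j.$$
Put $D=2kd$, $J=kD+1$, $\zeta=\delta/(4Jk^k)$, and $t_r=r\zeta$ for $1\le r\le J$.

For $j\ge1$ and $t\in[0,1]$, we have $|\ell_j(t)|\le tk^{k-1}$. Hence $\sum_{j\ge1}|\ell_j(t_r)|\le\delta/4$. The $\ell_j$ sum to $1$, so $\ell_0(t_r)\in[7/8,9/8]$. The total mass $\mu_r=\sum_{j\ge0}\ell_j(t_r)^2$ of $W_Q(t_r)$ therefore lies in $[1/2,2]$, and it does not depend on $Q$.

Set $T_r(Q)=W_Q(t_r)/\mu_r$. This map has the required form, with
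$$\rho_r=\frac1{\mu_r}\sum_{j\ge1}\ell_j(t_r)^2\le\delta/2.$$

Now fix $Q$. The polynomial $g_i(t)=f_i(W_Q(t))$ has degree at most $D$, and $|g_i(i)|=|f_i(S_i)|\ge6^{-d}$. Let
$$\eta_0=\frac{6^{-d}(\zeta/k)^D}{D+1}.$$
If $|g_i|<\eta_0$ held at $D+1$ of the points $t_r$, interpolation from these points would give
$$|g_i(i)|<(D+1)\,\eta_0\,(k/\zeta)^D=6^{-d},$$
a contradiction. So each $i$ excludes at most $D$ indices.

Since $J>kD$, some $r$ has $|g_i(t_r)|\ge\eta_0$ for all $i$. By homogeneity,
$$|f_i(T_rQ)|=\mu_r^{-d}|g_i(t_r)|\ge2^{-d}\eta_0.$$
Take $\eta=2^{-d}\eta_0$. Then $\log_2(1/\eta)\le\mathrm{poly}$. ∎

### A.2 Proofs of Section 4.1

*Proof of Proposition 9.* For the first part, put $\zeta=\eta/(2\cdot8^s)$. By (1), changing every primitive by at most $\zeta$ within $[0,1]$ changes each term by at most $2^s\cdot2^s\cdot s\zeta\le\eta/2$.

Choose $K=O((s+\log(1/\eta))/\delta)$ with $s2^s(1-\delta/2)^K\le\zeta$. Replace each conditional primitive by the polynomial on the left of
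$$\mathbb P(\psi\wedge\chi)\sum_{j=0}^{K-1}\mathbb P(\neg\chi)^j=\mathbb P(\psi\mid\chi)\big(1-\mathbb P(\neg\chi)^K\big).$$
This turns each term $\mathbf t$ into a term $\tilde{\mathbf t}$ without conditionals. Replace each inequality of $\varphi$ by $\tilde{\mathbf t}\ge-\eta/2$. Add one conjunct stating that the sum of $\mathbb P(\neg\chi)^K$, over all conditioning events and all values of their dummies, is at most $\zeta$. The resulting formula $\tilde\varphi\in\mathcal L_1$ has polynomial size.

Whenever the added conjunct holds, all conditionals are defined and $|\mathbf t-\tilde{\mathbf t}|\le\eta/2$. So every model of $\tilde\varphi$ satisfies $\varphi^\eta$.

Conversely, take a $\delta$-robust model of $\varphi$ in which the conditioning events have probability at least $\delta$. In every mixture they have probability at least $\delta/2$, so the added conjunct holds. The model is thus a $\delta$-robust model of $\tilde\varphi$. Applying Theorem 8 to $\tilde\varphi$ proves the first part.

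For the second part, replace each intervention in (3) by conditioning on the same values. The first factor is still the truth value of $G(\mathbf z)$, and the other two still define randomized provers. Soundness is therefore unchanged.

For completeness, let $\mu_j$ be the distribution of the question sent to prover $j$. Choose $\mathbf Z,\mathbf Q_1,\mathbf Q_2$ independently, with $\mathbf Z$ uniform and $\mathbf Q_j$ distributed as $0.9\mu_j+0.1\cdot\text{uniform}$. Let $\mathbf A_j$ be the honest answer to $\mathbf Q_j$.

In every mixture with $\delta=1/10$, all conditionals are defined. The event that $\mathbf Q_j=\mathbf q$ and $\mathbf A_j$ is honest has probability at least $0.81\mu_j(\mathbf q)$. By the Cauchy–Schwarz inequality, prover $j$ answers the verifier honestly with probability at least
$$0.81\sum_{\mathbf q}\frac{\mu_j(\mathbf q)^2}{\mathbb P(\mathbf Q_j{=}\mathbf q)}\ge0.81.$$
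Both provers are honest with probability at least $0.62>1/3$, so the inequality holds in every mixture. ∎
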